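# CONFUSION OF POSITIVE AND NEGATIVE SAMPLES IN GRAMMAR ACQUISITION BY PROFILES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The acquisition device of Crespi-Reghizzi (1) has three ingredients:

(i) sentences whose constituents are marked by unlabelled brackets;

(ii) a name for each constituent, its *k-profile*, made of the first $k$ and the last $k$ symbols inside its brackets;

(iii) an algorithm which reads one production off each constituent, using the profiles as nonterminals.

The resulting grammars are called $k$-distinct and $k$-homogeneous ($k$-d.h.). Non-sentences serve only as a test: when one of them is generated, the order $k$ is raised.

The algorithm can equally well be run on the non-sentences. This paper asks: **for a given source grammar, is there an order at which a sample of sentences and a sample of non-sentences never produce the same grammar?** At such an order the learner need not raise $k$ again. It can describe its mistakes by a second grammar of the same order, the mistakes of the second by a third, and reach an exact description after finitely many layers.

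The question concerns the second of three ways in which an order $k$ may be too small:

a) some non-sentence uses only productions obtained from sentences;

b) some nonempty sample of non-sentences gives exactly the same productions as a sample of sentences;

c) some non-sentence and some sentence use every production equally often.

Clearly c) implies b), and b) implies a). Let $\mathcal A\subseteq\mathcal B\subseteq\mathcal C$ be the classes of bracketed context-free languages which, at some order, escape a), b) and c) respectively.

Our main result is that **membership in $\mathcal B$ is undecidable**, even for grammars with one terminal letter (Theorem 4). The classes on both sides of it are decidable. The class $\mathcal A$ consists of the languages that are $k$-d.h. for some $k$, and its characterization was left open in (1). We give one, which can be tested in polynomial time for backward deterministic grammars (Theorem 3). Membership in $\mathcal C$ is decided in Theorem 6. On the other hand, for every class between $\mathcal B$ and $\mathcal C$, it is undecidable whether some member of the class separates two given bracketed languages (Theorem 5).

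Crespi-Reghizzi, Guida and Mandrioli (2) proved that $k$-d.h. languages are noncounting, which is only a necessary condition for membership in $\mathcal A$. Learning by layers of exceptions is due to Helmbold, Sloan and Warmuth (3), and Section 3 applies their scheme to profiles.

A production depends only on a bounded neighbourhood of a node, so the members of $\mathcal B$ are locally testable tree languages. The closest results on tests of this kind are positive. Place and Segoufin (4) decide local testability of regular tree languages. Benedikt and Segoufin (5) decide the variants which count neighbourhoods, and Section 5 adapts their method of guarded swaps. For words, separation by locally testable languages is decidable (6).

Undecidable problems are known for devices which traverse the whole tree. Kopczyński (7) treats separation by finite automata reading the bracketed string; see (8) for a recent strengthening. Bednarczyk (9) treats definability by such automata for XML encodings. Bojańczyk (10) treats separation by deterministic tree-walking automata. He also observes that the languages determined by the string of leaves have decidable membership and undecidable separation. I know of no earlier undecidable definability problem for a naturally defined class of locally testable tree languages.

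We now fix the terminology. Grammars are context-free and have no empty right parts. As in (1), $[G]$ is obtained from $G$ by bracketing every right part other than a single nonterminal. We call $L([G])$ a *structured language*.

A *tree* is a string $[x_1\dots x_r]$, $r\ge1$, whose *children* $x_i$ are terminals or trees, with $r\ge2$ if $x_1$ is a tree. A *node* is an occurrence of a tree within a tree. The *rank* of a tree is the greatest number of children of a node. No tree is a proper prefix or suffix of another. A *context* is a tree with one node, possibly the root, replaced by a hole $\square$. A *non-sentence* is a tree outside the language.

A grammar is *backward deterministic* if the axiom $S$ occurs only in productions $S\to A$, there are no other renaming productions, and the remaining productions have distinct right parts. A tree is then derived from at most one nonterminal other than $S$. The grammar is *reduced* if, in addition, every nonterminal is used in some sentence, and for any two distinct nonterminals other than $S$ some context turns the trees of one, but not of the other, into sentences.

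Two known results will be needed. The first is due to McNaughton (11) and belongs to the basic theory of tree automata (12). The second is due to Berger (13).

**Theorem 1** - Every structured language effectively has a reduced grammar. Structured languages are effectively closed under union, intersection and difference, and their emptiness is decidable.

For a backward deterministic grammar, reduction is the usual minimization of a deterministic tree automaton and takes polynomial time.

**Theorem 2** - Given a finite set $\Theta$ of tiles, with a horizontal and a vertical adjacency relation, it is undecidable whether the plane can be tiled.

## 2. A CHARACTERIZATION OF THE k-D.H. LANGUAGES

Let $k\ge1$. The profile $p_k(t)$ of a tree $t=[x]$ consists of the first $k$ and the last $k$ symbols of $x$, brackets included, with padding if $x$ is too short. Write $s\sim_k t$ if $p_k(s)=p_k(t)$. Equivalently, either $s=t$, or both have length greater than $k$ and they share their first $k+1$ and their last $k+1$ symbols. Replacing a node by a tree with the same profile does not change the profile of any node above it.

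Put $p_k(a)=a$ for a terminal $a$. The algorithm of (1) assigns to each node $t=[x_1\dots x_r]$ the production

$$p_k(t)\to p_k(x_1)\dots p_k(x_r),$$

and to the whole tree $s$ the *start production* $S\to p_k(s)$. Let $P_k(X)$ be the set of productions obtained from a set $X$ of trees. It is finite if $X$ has bounded rank. If $X$ is a structured language, it is computed by attaching profiles to the nonterminals of a grammar for $X$ and deleting useless productions.

The bracketed grammar $P_k(X)$ generates

$$H_k(X)=\{t\mid P_k(\{t\})\subseteq P_k(X)\}.$$

The *k-d.h. languages* are the languages so generated, that is, the structured languages $L$ with $H_k(L)=L$. (As in the output of the algorithm, the axiom is reserved for start productions.)

The production of order $k+1$ at a node determines the production of order $k$. Hence a language which escapes a), b) or c) at one order does so at all higher orders.

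**Lemma 1** - A structured language $L$ is $k$-d.h. iff replacing a node of a sentence by a node of any sentence with the same $k$-profile always gives a sentence. For a reduced grammar, this means that trees derived from distinct nonterminals other than $S$ never have the same $k$-profile.

*Proof* - Such a replacement gives a member of $H_k(L)$, so the condition is necessary.

Assume the condition. We show by induction that a tree $t=[x_1\dots x_r]$, all of whose node productions lie in $P_k(L)$, occurs in some sentence. The production at its root occurs at a node $[x'_1\dots x'_r]$ of a sentence. By induction each tree $x_i$ occurs in a sentence, so the $x'_i$ can be replaced by the $x_i$ one at a time. If the start production of $t$ also lies in $P_k(L)$, then $t$ can replace a whole sentence, and $t\in L$.

The last assertion follows from the definition of a reduced grammar. ∎

To let $k$ grow we pass to infinite profiles. A *block* is a finite, possibly empty, string of terminals and trees. A *left ray* and a *right ray* are infinite strings

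$$\mathbf u=[\alpha_1[\alpha_2[\alpha_3\cdots,\qquad \mathbf v=\cdots\beta_3]\beta_2]\beta_1],$$

where the $\alpha_i,\beta_i$ are blocks. The blocks are uniquely determined, since the displayed brackets are the unmatched ones.

A sequence of trees *converges* to $(\mathbf u,\mathbf v)$ if every finite prefix of $\mathbf u$ is a prefix, and every finite suffix of $\mathbf v$ a suffix, of almost all its members. A *limit* of a set of trees is the limit of a sequence drawn from it.

**Lemma 2** - A sequence of trees of bounded rank, with lengths tending to infinity, has a convergent subsequence.

*Proof* - The alphabet is finite, so along a subsequence the prefixes and suffixes converge to infinite strings. In the left one, the first bracket is never closed. If there were a last bracket that is never closed, it would be followed by infinitely many terminals and complete trees, against the bound on the rank. Thus the string is a left ray. The right side is symmetric. ∎

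Let $G$ be backward deterministic, with every nonterminal deriving some tree. Its *profile graph* has as vertices the nonterminals other than $S$ and the ordered pairs of these. The edges are labelled by pairs of strings of grammar symbols:

| Edge with label $(\gamma,\delta)$ | Productions required, for some $\mu,\nu$ |
|---|---|
| from $A$ to $B$ | $A\to\gamma B\delta$ |
| from $A$ to $(B,C)$ | $A\to\gamma B\mu C\delta$ |
| from $(B,C)$ to $(B',C')$ | $B\to\gamma B'\mu$ and $C\to\nu C'\delta$ |

**Lemma 3** - The pair $(\mathbf u,\mathbf v)$ is a limit of the trees derived from $A$ iff there is an infinite path from $A$, with labels $(\gamma_i,\delta_i)$, such that $\gamma_i$ derives $\alpha_i$ and $\delta_i$ derives $\beta_i$ in $[G]$ for all $i$.

*Proof* - The first $d$ edges of such a path describe part of a derivation from $A$. Completing it gives a tree which begins with $[\alpha_1\cdots[\alpha_d$ and ends with $\beta_d]\cdots\beta_1]$.

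Conversely, for each $d$ take a tree derived from $A$ which begins with $[\alpha_1\cdots[\alpha_d[$ and ends with $]\beta_d]\cdots\beta_1]$, and is long enough for these strings not to overlap. The displayed brackets mark two descending chains of nodes. The chains start at the root and may part at some node. If they do, the first continues to the left of the second, because the two strings do not overlap. The nonterminals along the chains therefore form a suitable path of length $d$. König's lemma gives an infinite path. ∎

**Theorem 3** - Let $G$ be reduced. Then $L([G])$ is $k$-d.h. for no $k$ iff two distinct nonterminals start infinite paths with the same sequence of labels in the profile graph. Hence membership in $\mathcal A$ is decidable, in polynomial time for backward deterministic grammars.

*Proof* - By Lemma 1, the language is outside $\mathcal A$ iff, for some $A\ne B$ and arbitrarily large $k$, there are trees $s_k\sim_k t_k$ derived from $A$ and $B$. These trees are distinct, so their lengths exceed $k$. By Lemma 2, the condition says that the trees of $A$ and the trees of $B$ have a common limit.

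By backward determinism, a block is derived from at most one string of grammar symbols other than $S$. Every such string derives some block. Lemma 3 now gives the criterion.

To test it, form the product of the graph with itself, pairing edges with equal labels, and look for a cycle reachable from a pair of distinct nonterminals. The product has polynomial size. ∎

*Example*

The grammar $G_1$, with productions $S\to A$, $A\to Ba$, $B\to Aa\mid a$, is the counterexample of (1). Both $A$ and $B$ start a path with constant label $(\varepsilon,a)$.

The grammar $G_2$, with productions $S\to B$, $A\to aA\mid a$, $B\to aB\mid bB\mid bA\mid b$, generates the right-linear trees containing a $b$. No counting is involved, but $A$ and $B$ both carry a loop labelled $(a,\varepsilon)$. Thus neither language is in $\mathcal A$.

## 3. AN ACQUISITION ALGORITHM WITH EXCEPTIONS

Two sets of trees $L,M$ are *confusable at order $k$* if $P_k(X)=P_k(X')$ for some finite nonempty $X\subseteq L$ and $X'\subseteq M$. A set *separates* $L$ from $M$ if it contains $L$ and is disjoint from $M$. A *nested difference of order $k$* is a language

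$$K_1-(K_2-(\cdots-K_m)),$$

where the $K_i$ are $k$-d.h. It is empty if $m=0$.

```
comment  L is a structured language, M is a set of trees disjoint from L;
    i := 1;  X(1) := L;
E:  if X(i) is empty then output K(1), ..., K(i-1) and stop;
    K(i) := Hk(X(i));
    X(i+1) := K(i) ∩ (if i is odd then M else L);
    if Pk(X(i+1)) = Pk(X(i)) then report failure and stop;
    i := i + 1;  go to E
```

**Lemma 4** - Let $L$ be structured and $M$ disjoint from $L$. Some nested difference of order $k$ separates $L$ from $M$ iff they are not confusable at order $k$. For given $k$ this is decidable if $M$ is structured or is the set of all non-sentences.

*Proof* - We have $P_k(X_{i+1})\subseteq P_k(K_i)=P_k(X_i)$. These sets are finite, so the algorithm stops. If it fails, suitable finite subsets of $X_i$ and $X_{i+1}$ show that $L$ and $M$ are confusable.

Otherwise it outputs $K_1\supseteq\dots\supseteq K_m$, and $X_{m+1}$ is empty. A tree belongs to their nested difference iff the number $j$ of sets $K_i$ containing it is odd. For a tree of $L$ we have $j\ge1$. If $j$ were even, the tree would lie in $X_{j+1}$, so that $j<m$ and the tree would lie in $K_{j+1}$, a contradiction. In the same way $j$ cannot be odd for a tree of $M$. Thus the output separates $L$ from $M$.

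Conversely, let $P_k(X)=P_k(X')$ with $X,X'$ nonempty. We show by induction on $m$ that no nested difference separates either set from the other. This is clear for $m=0$. If $K_1-N$ separates $X$ from $X'$, then $X'\subseteq H_k(X)\subseteq K_1$. Hence the shorter difference $N$ separates $X'$ from $X$.

In the two stated cases each step is effective by Theorem 1. ∎

Taking for $M$ all the non-sentences, we see that **$\mathcal B$ is the class of nested differences of $k$-d.h. languages**, with $k$ arbitrary.

*Example*

The language of $G_2$ is a difference of two 1-d.h. languages: all right-linear trees, less those without $b$. It is therefore in $\mathcal B-\mathcal A$.

The language of $G_1$ is in $\mathcal C-\mathcal B$. The production counts reveal the number of letters and whether the tree is left-linear. But for every $k$ and large $n$, the left-linear trees of $a^{2n}$ and $a^{2n+1}$ give the same set of productions.

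## 4. UNDECIDABILITY OF CONFUSION

Fix a tile set $\Theta$. We may assume that no tile can stand above itself: attach to each tile a bit which is kept horizontally and changed vertically. A *row* is a nonempty string of tiles which respects horizontal adjacency. Write $u\uparrow v$ if the rows $u,v$ have the same length and $v$ can stand directly above $u$.

The construction rests on one property of profiles. A constituent can show one row at its left end and another at its right end, and a long sibling then hides one of the two rows from the nodes above. Equality of two grammars will force the row left in view to occur again with a new partner. Decoy sentences account for the productions which see both rows.

The terminals are the tiles and the letters $\mathsf{c,d,l,m,r,z},0,1$. We define five sorts of trees.

- A *ladder* is $\lambda(u,v)=[u_1[u_2\cdots[u_n\,v_n]\cdots v_2]v_1]$, where $u,v$ are rows and either $u\uparrow v$ or $u=v$. It has $n$ *rungs* and length $4n$. Its *kind* is *step* in the first case and *copy* in the second. The outer rung $(u_1,v_1)$ determines the kind.
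- A *tail* is $[\mathsf z[\mathsf z\cdots[\mathsf z\,b]\cdots]]$, where $b\in\{0,1\}$ is its *bit*.
- A *core* is either *single*, $[\mathsf c\,\lambda]$, or *double*, $[\mathsf c\,\lambda\,\lambda']$, where $\lambda,\lambda'$ are ladders.
- A *body* is $[\mathsf l\,\kappa\,\tau]$ or $[\mathsf r\,\tau\,\kappa]$, where $\kappa$ is a core and $\tau$ a tail. Its first letter is its *side*.
- A *frame* is either *main*, $[\mathsf m\,\beta]$, or a *decoy*, $[\mathsf d\,\beta]$, where $\beta$ is a body.

Let $F$ be the set of frames. The 1-profile of a node determines its sort and, for a ladder, its outer rung. Nodes which agree in these respects are interchangeable. By Lemma 1, $F$ is 1-d.h., so $H_k(F)=F$ for all $k$.

The source language $L_\Theta$ consists of:

1) the main frames with a single core and either side $\mathsf l$ and a step ladder, or side $\mathsf r$ and a copy ladder;

2) the decoys which have a single core or bit 1.

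A grammar for $L_\Theta$ is obtained from $\Theta$ by recording these finitely many attributes, and the outer rungs, in the nonterminals.

**Lemma 5** - Suppose $\Theta$ tiles the plane. For every $k$ there are two nonempty finite sequences of frames, one in $L_\Theta$ and one in $F-L_\Theta$, which use each production of order $k$ the same total number of times.

*Proof* - Let $n=k+1$. In a vertical strip of width $n$ of the tiling, some row is repeated. This gives rows $w_0\uparrow w_1\uparrow\dots\uparrow w_h=w_0$ of length $n$, with $h\ge1$. Put $\lambda_i=\lambda(w_i,w_{i+1})$ and $\mu_i=\lambda(w_i,w_i)$. Let $\tau_0,\tau_1$ be the two tails with $n$ letters $\mathsf z$.

For each $i<h$, put the following frames into the two sequences.

| In $L_\Theta$ | In $F-L_\Theta$ |
|---|---|
| $[\mathsf m[\mathsf l\,[\mathsf c\,\lambda_i]\,\tau_0]]$ | $[\mathsf m[\mathsf r\,\tau_1\,[\mathsf c\,\lambda_i]]]$ |
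| $[\mathsf d[\mathsf r\,\tau_1\,[\mathsf c\,\lambda_i\lambda_i]]]$ | $[\mathsf d[\mathsf l\,[\mathsf c\,\lambda_i\lambda_i]\,\tau_0]]$ |
| $[\mathsf m[\mathsf r\,\tau_0\,[\mathsf c\,\mu_i]]]$ | $[\mathsf m[\mathsf l\,[\mathsf c\,\mu_i]\,\tau_1]]$ |
| $[\mathsf d[\mathsf l\,[\mathsf c\,\mu_i\mu_i]\,\tau_1]]$ | $[\mathsf d[\mathsf r\,\tau_0\,[\mathsf c\,\mu_i\mu_i]]]$ |

Both columns contain the same four cores and two copies of each tail. Thus the productions at cores, ladders and tails balance.

Next, $\tau_0\sim_k\tau_1$, and $[\mathsf c\,\lambda]\sim_k[\mathsf c\,\lambda\lambda]$ for each ladder used. So the production at a body depends only on its side and its ladder. Each column has each of $\lambda_i,\mu_i$ once with each side, and these productions balance too.

Finally, consider a body built on $\lambda(u,v)$. With side $\mathsf l$, its first $k+1$ symbols depend only on $u$, and its last $k+1$ symbols are closing brackets. With side $\mathsf r$, its first $k+1$ symbols are fixed, and its last $k+1$ depend only on $v$. Call $u$, respectively $v$, the *exposed row*. The root production and the start production of a frame depend only on its first letter, its side and its exposed row. In the two columns these triples are

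$$(\mathsf m,\mathsf l,w_i),\ (\mathsf d,\mathsf r,w_{i+1}),\ (\mathsf m,\mathsf r,w_i),\ (\mathsf d,\mathsf l,w_i)$$

and

$$(\mathsf m,\mathsf r,w_{i+1}),\ (\mathsf d,\mathsf l,w_i),\ (\mathsf m,\mathsf l,w_i),\ (\mathsf d,\mathsf r,w_i).$$

Since $w_h=w_0$, they balance when summed over $i$. ∎

**Lemma 6** - If $L_\Theta$ is confusable with its set of non-sentences at order $k=4n+3$, where $n\ge1$, then $\Theta$ tiles the $n\times n$ square.

*Proof* - Let $X$ be a nonempty sample of sentences and $X'$ a sample of non-sentences, with $P_k(X)=P_k(X')$. Then $X'\subseteq H_k(F)=F$.

First, $X$ contains a main frame. Otherwise $X'$ has none either, so all members of $X'$ are decoys with a double core and bit 0. But each member of $X$ has a single core or the node $[\mathsf z\,1]$, and so uses a production absent from $X'$.

Now let $s\in X$ be any main frame, with core $[\mathsf c\,\lambda]$. Some $t\in X'$ uses the production at this core. Hence $t$ has a single core $[\mathsf c\,\lambda']$ with $\lambda'\sim_k\lambda$, and the two ladders have the same kind. Since $t\notin L_\Theta$, it is a main frame whose side is opposite to that of $s$.

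Some $s'\in X$ uses the root production of $t$. Hence $s'$ is a main frame, and its body has the same profile, and so the same side, as the body of $t$. Being a sentence, $s'$ has a single core $[\mathsf c\,\lambda'']$, and the kind of $\lambda''$ is opposite to that of $\lambda'$. In particular, neither of $\lambda',\lambda''$ is a prefix or a suffix of the other.

If the common side is $\mathsf l$, the ladders start after four symbols of the bodies. They must then have a common prefix of length $k-3=4n$. If the side is $\mathsf r$, they end two symbols before the bodies do, and have a common suffix of length at least $4n$. In both cases they have at least $n$ rungs, and their exposed rows agree in the first $n$ tiles. Since $\lambda\sim_k\lambda'$, the ladder $\lambda$ also has at least $n$ rungs, and its first $n$ rungs are those of $\lambda'$.

Cut all rows to their first $n$ tiles. We have shown the following for main frames of $X$:

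- if one has side $\mathsf l$ and rows $u\uparrow v$, another has side $\mathsf r$ and rows $(v,v)$;
- if one has side $\mathsf r$ and rows $(v,v)$, another has side $\mathsf l$ and rows $v\uparrow v'$, for some $v'$.

Iteration gives infinitely many rows of length $n$, each standing above the preceding one. ∎

We come to the main result.

**Theorem 4** - It is undecidable, given a grammar $G$, whether there is an order at which the sentences and the non-sentences of $[G]$ are not confusable. Equivalently, membership in $\mathcal B$ is undecidable. When such an order exists, the least one is not bounded by any computable function of $G$. All this holds for grammars with a single terminal letter.

*Proof* - By König's lemma, $\Theta$ tiles the plane iff it tiles all squares. Lemmas 5 and 6 therefore give

$$L_\Theta\in\mathcal B\iff\Theta\text{ does not tile the plane},$$

and Theorem 2 applies.

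To pass to one letter, number the terminals $1,\dots,N$ and let $\varphi$ replace the $i$-th by $[a^i]$. It maps trees with at least two children at every node, such as frames, injectively to trees. It can be decoded from either end with one symbol of lookahead. Hence, with $k'=(N+2)(k+2)$,

$$s\sim_k t\ \Rightarrow\ \varphi(s)\sim_k\varphi(t),\qquad \varphi(s)\sim_{k'}\varphi(t)\ \Rightarrow\ s\sim_k t .$$

Applying this node by node, we find that $P_k(X)=P_k(X')$ implies $P_k(\varphi X)=P_k(\varphi X')$, and that $P_{k'}(\varphi X)=P_{k'}(\varphi X')$ implies $P_k(X)=P_k(X')$.

Moreover every tree of $H_{k'}(\varphi L_\Theta)$ is an image under $\varphi$. Indeed, each of its nodes either is one of the codes $[a^i]$, or has at least two children, all trees, and the root is of the second form. It follows that $\varphi L_\Theta\in\mathcal B$ iff $L_\Theta\in\mathcal B$.

Finally, a computable bound on the order would give a decision procedure, by Lemma 4. ∎

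Let $\mathcal A^*$ be the closure of $\mathcal A$ under union, intersection and difference. It contains $\mathcal B$. It is contained in $\mathcal C$, because $\mathcal C$ is closed under these operations, as one sees by taking the larger of two orders. Thus the next theorem applies to $\mathcal A^*$.

**Theorem 5** - Let $\mathcal B\subseteq\mathcal D\subseteq\mathcal C$. It is undecidable whether some member of $\mathcal D$ separates one given structured language from another, disjoint one.

*Proof* - Take new letters $\mathsf e,\mathsf y$. A *pad* is a tree $[\mathsf y[\mathsf y\cdots[\mathsf y\,\mathsf y]\cdots]]$. A *list* is $[\mathsf e\,\pi]$ or $[\mathsf e\,\pi\,f\,\ell]$, where $\pi$ is a pad, $f$ a frame and $\ell$ a list. Among the lists with at least one frame, let $L'$ consist of those whose frames are all in $L_\Theta$, and $M'$ of those whose frames are all in $F-L_\Theta$.

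Suppose $\Theta$ tiles the plane, and fix $k$. Arrange the two sequences of Lemma 5 into lists, always using the pad with $k+1$ nodes. All list nodes then have the same profile. The production at a list node carrying a frame depends only on the profile of that frame. These profiles balance, because the start productions in Lemma 5 do. So a member of $L'$ and a member of $M'$ use every production equally often. As $k$ was arbitrary, no member of $\mathcal C$ separates $L'$ from $M'$.

Suppose $\Theta$ does not tile the plane. Choose $k$ at which $L_\Theta$ is not confusable with its non-sentences. The productions of a sample of lists determine those of the set of frames occurring in it. To obtain the latter, delete the start productions and the productions whose right part begins with $\mathsf e$ or $\mathsf y$, and add a start production for each profile of a frame. Hence $L'$ and $M'$ are not confusable at order $k$. By Lemma 4 a member of $\mathcal B$ separates them. ∎

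## 5. COUNTING THE PRODUCTIONS

We show that decidability returns when multiplicities are taken into account. Two kinds of *move of order $k$* are used:

(H) exchange two disjoint nodes with the same $k$-profile;

(V) replace a node $D_1D_2D_3t$ by $D_3D_2D_1t$, where $t$ is a tree and the $D_j$ are contexts such that $D_1t\sim_kD_3t$ and $D_2D_3t\sim_kt$.

Here juxtaposition denotes substitution into the hole. In (V), each context receives a tree of the same profile before and after the move, and the profile of the whole node is unchanged. Thus in both moves every node keeps its production.

**Lemma 7** - Two trees use every production of order $k$ equally often iff they are connected by moves of order $k$.

*Proof* - Sufficiency has just been noted. Let $s,s'$ have equal counts, and identify their nodes by a bijection which preserves productions. A *slot* is either the root position, or a node together with the position of one of its tree children. Each of $s,s'$ assigns the nodes bijectively to the slots, and the profile of the occupant of a slot is prescribed.

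Call a node *misplaced* if its slots in $s$ and $s'$ differ. If there is none, $s=s'$. Otherwise we reduce the number of misplaced nodes by a move on $s$.

Let $y$ be a misplaced node of least depth in $s'$, let $\sigma$ be its slot there, and let $x$ occupy $\sigma$ in $s$. Then $x$ is misplaced and has the profile of $y$. The proper ancestors of $y$ in $s'$ are correctly placed, so they are the proper ancestors of $x$ in $s$. If $x$ and $y$ are disjoint in $s$, exchange them.

Otherwise $y$ is strictly below $x$. Let $N$ be the set of nodes of $s$ at or below $x$, but not at or below $y$. Let $w\in N$ have least depth in $s'$, and let $\sigma'$ be its slot there. Then $\sigma'$ is neither $\sigma$ nor a child slot of a member of $N$. These are exactly the slots which $N\cup\{y\}$ occupies in $s$. Hence the occupant $z$ of $\sigma'$ in $s$ is outside $N\cup\{y\}$.

The nodes $w,z$ are misplaced and have the same profile. In particular $z$ is not a proper ancestor of $x$. If $w$ and $z$ are disjoint in $s$, exchange them.

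Otherwise $z$ is strictly below $y$, and $w$ is on the path from $x$ to $y$. Let $D_1,D_2,D_3$ be the contexts from $x$ to $w$, from $w$ to $y$, and from $y$ to $z$, and let $t$ be the tree at $z$. Move (V) applies. It puts $y$ into $\sigma$ and changes the slots of $x,y,w,z$ only.

In every case some node reaches its correct slot, and only misplaced nodes change slots. ∎

**Theorem 6** - Membership of a structured language in $\mathcal C$ is decidable.

*Proof* - Let $\rho$ bound the rank of the sentences of $L$. Trees with equal counts have equal rank, so we consider only trees of rank at most $\rho$. Take a complete deterministic bottom-up automaton for $L$ on these trees, with all states reachable. The *type* of a tree is its state, and the type of a context is the map it induces on states.

Call a pair of tree types *bad* if exchanging trees of these types changes membership in $L$ in some surroundings. Define likewise the bad quadruples of types of $(D_1,D_2,D_3,t)$ for the rearrangement in (V). Profiles play no part in this definition. The bad tuples are finite in number and are computed from the automaton.

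A tuple is *realized at order $k$* if some pieces of these types satisfy the profile conditions of the move. For given $k$ this is decidable, by forming the product of the automaton with the finite automaton which computes profiles. By Lemma 7, $L\in\mathcal C$ iff for some $k$ no bad tuple is realized. So membership is semi-decidable.

Realization at one order implies realization at all lower orders. Hence $L\notin\mathcal C$ iff some one bad tuple is realized at every order. It remains to show that this too is semi-decidable.

The two types in a bad pair are distinct. The pair is realized at every order iff the trees of the two types have a common limit. This is decided as in Theorem 3, with the automaton regarded as a backward deterministic grammar.

Consider a bad quadruple realized at every order, and choose pieces for $k=1,2,\dots$. Write $D_j=x_j\square y_j$. The contexts $D_2,D_3$ are not both trivial, since the move would then change nothing. So $D_2D_3t\sim_kt$ forces $|t|>k$. Treat $\square$ as a terminal. By Lemma 2 we can pass to a subsequence along which:

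- $t$ converges to some $(\mathbf u,\mathbf v)$;
- each of the six strings $x_j,y_j$ is constant or has length tending to infinity;
- each nonconstant $D_j$ converges.

Let $\xi_j$ be $x_j$ if this is constant. Otherwise let it be the left ray of the limit of $D_j$, which then contains no $\square$. Define $\eta_j$ from $y_j$ in the same way. Agree that a left ray absorbs whatever follows it, and a right ray whatever precedes it. In the limit the conditions of (V) become

$$\xi_1\mathbf u=\xi_3\mathbf u,\qquad \xi_2\xi_3\mathbf u=\mathbf u,\qquad \mathbf v\eta_1=\mathbf v\eta_3,\qquad \mathbf v\eta_3\eta_2=\mathbf v. \tag{$*$}$$

Conversely, a sequence of pieces of the given types, with limits of this form satisfying $(*)$, realizes the quadruple at every order.

We enumerate all *guesses*, each specifying which of the six strings are constant and what their values are. It suffices to decide whether $(*)$ has a solution for a fixed guess.

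If both strings of $D_j$ are specified, its type is checked directly. Otherwise the nontrivial contexts of the required type which agree with the guess form, effectively, a structured language. The trees of the type of $t$ form one as well. By Lemma 3, the limits of these languages are described by infinite paths in finite graphs. We require that a ray which stands for a nonconstant string contain no $\square$.

A constant $x_j$ has the form $[\alpha_1\cdots[\alpha_d$, with $d\ge0$, where the displayed brackets are those enclosing the hole. Placing it before a left ray prefixes $d$ known blocks to the sequence of blocks. The same holds on the right. Thus $(*)$ asserts equalities between sequences of blocks, with known shifts and known initial blocks.

Classify the blocks by three criteria: which components of edge labels derive them, whether they contain $\square$, and which block of a guessed constant, if any, they equal. There are finitely many classes, and representatives of the classes that can occur on a path are computed by Theorem 1. Replacing each block by the representative of its class turns a solution into a solution.

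We may therefore draw the blocks from a known finite set. A finite automaton can then follow the at most four paths in step, choose the blocks, and check $(*)$ by remembering boundedly many of them. There is a solution iff this automaton has an infinite run, that is, a reachable cycle.

Running the two semi-decision procedures in parallel decides membership in $\mathcal C$. ∎

## 6. CONCLUSION

One can tell from a source grammar whether a single $k$-d.h. grammar will ever describe it. One can also tell whether, at some order, grammaticality is determined by how often each production is used. Between these lies the learner which keeps its order and lists its exceptions. No algorithm tells whether some order will suffice for it, and no computable function bounds that order.

The sources $L_\Theta$ are themselves very simple. A frame is judged by a few levels near its root and by one bit. The difficulty comes from the shape of the profile, which can keep one end of a constituent in view after the other has been lost.

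Two questions remain open. We have not decided membership in the Boolean closure $\mathcal A^*$, although separation by it is undecidable. Also, the proof of Theorem 6 gives no estimate of the running time.
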